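\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\one}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\title{Second-order asymptotics and the enlarged-support crossover\\ for the Maynard--Tao constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The strength of the Maynard--Tao sieve is measured by a variational constant $M_k$. Recent work bounds $\log k-M_k$ from above by evaluating particular trial functions. This study treats the supremum itself. We prove that $\log k-M_k$ is strictly increasing and that
$M_k=\log k-\lambda+(\kappa+o(1))/\log k$ with $\kappa>0$. In particular, $M_k>\log k-0.273572$ for every $k$. We also give an explicit asymptotic formula for the effect of Polymath's $\eps$-enlargement, uniformly in $\eps$. Enlargement stops helping at $k=\eps^{-(2+\sqrt2)+o(1)}$, which proves a conjecture of Roeling and identifies its exponent.
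\end{abstract}

\noindent
The multidimensional Selberg sieve turns the search for clusters of primes into an extremal problem on the simplex $\mathcal R_k=\{t_i\ge0,\ \sum t_i\le1\}$ \cite{May,Pol}. For $0\le\eps<1$, let
\[
M_{k,\eps}=\sup_F\;
\frac{k\int_{(1-\eps)\mathcal R_{k-1}}\bigl(\int_0^\infty F\,dt_1\bigr)^2dt_2\cdots dt_k}{\int F^2\,dt_1\cdots dt_k},
\qquad M_k=M_{k,0},
\]
where $F$ runs over non-zero symmetric square-integrable functions supported on $(1+\eps)\mathcal R_k$. If $M_{k,\eps}>4m$, then every admissible $k$-tuple has infinitely many translates containing $m+1$ primes. Polymath proved
\begin{equation}\label{eq:pol}
\log k-O(1)\le M_k\le\frac{k}{k-1}\log k
\end{equation}
and $M_{k,\eps}\le\frac k{k-1}\log(2k-1)$ \cite[Theorem 3.9, Corollary 6.4, Proposition 6.5]{Pol}. Using a $1$-stable limit law, Roeling \cite{Roe} obtained $M_k\ge\log k-\mathcal C_*-o(1)$, with $\mathcal C_*\approx0.3343$ numerically, and certified $M_k\ge\log k-0.307$ for $100\le k\le1.88\times10^9$. Lewulis \cite[Theorem 3]{Lew} computed the $1/\log k$ term for one product trial function. With a richer family and a certified computation, he proved
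\begin{equation}\label{eq:lew}
M_k\ge\log k-0.273572+o(1).
\end{equation}

A chosen trial family bounds a supremum from one side only. It cannot show that $M_k$ has an asymptotic expansion, or decide which of $M_{k,\eps}$ and $M_k$ is larger. We address both questions by starting from an unknown near-maximizer of one problem and converting it into a trial function for another.

\section*{Overview}

We use three conversions. Fixing one coordinate compares dimension $k$ with $k-1$. Replacing the very small coordinates by independent ones, while keeping the others, compares $k$ with every dimension between $k^{1/4}$ and $k^4$. Modifying a function in a thin layer along the face $\sum t_i=1$ compares the enlarged simplex with the ordinary one. The only previous result on $M_k$ needed in the proofs is \eqref{eq:pol}. The bound \eqref{eq:lew} supplies the decimal $0.273572$ and nothing else.

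\section*{Comparison between dimensions gives a two-term expansion}

Our main result (Theorem~\ref{thm:main}) is that there are constants $0\le\lambda\le0.273572$ and $0<\kappa<\infty$ such that
\[
\boxed{\,M_k=\log k-\lambda+\frac{\kappa+o(1)}{\log k}\,}
\]
as $k\to\infty$. We also prove that $M_k-M_{k-1}\le1/k$ (Theorem~\ref{thm:step}). It follows that
\[
M_k>\log k-\lambda\ge\log k-0.273572\qquad\text{for every }k\ge1,
\]
and $\lambda$ is the smallest constant for which this holds. This removes the error term from \eqref{eq:lew}, and improves both the constant and the range of the uniform bound in \cite{Roe}.

\section*{A boundary layer determines the enlarged-support crossover}

Put $s=\max\{0,\log(\eps k)\}/\log k$. Uniformly for $0<\eps<1$, as $k\to\infty$,
\[
\boxed{\,M_{k,\eps}=M_k+\bigl(1-2s^2+o(1)\bigr)\,\eps\log k\,}
\]
(Theorem~\ref{thm:eps}). From numerical lower bounds, Roeling \cite{Roe} conjectured that $M_{k,\eps}$ falls below $M_k$ at a finite dimension $k_*(\eps)$, and that $\eps k_*(\eps)\to\infty$ as $\eps\to0$. The sign change at $s=1/\sqrt2$ proves this in the sharper form
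\[
k_*(\eps)=\eps^{-(2+\sqrt2)+o(1)}.
\]
It also shows that the largest possible gain from enlargement is $k^{-1+1/\sqrt2+o(1)}$. Hence $\sup_\eps M_{k,\eps}$ has the same two-term expansion as $M_k$ (Corollary~\ref{cor:cross}).

\section*{Discussion}

A $1/\log k$ correction was fitted numerically for a rank-one family in \cite{Roe}, and derived for one trial function in \cite{Lew}. Our results show that a positive correction of this order persists after optimization over all functions. We do not evaluate $\lambda$ or $\kappa$, we do not prove that $M_{k,\eps}-M_k$ changes sign only once, and we claim no new numerical bound on prime gaps.

Several tools are borrowed. The weighted Cauchy--Schwarz inequality is the device behind the upper bound in \eqref{eq:pol}. Products of reciprocals, controlled by Chebyshev's inequality, come from \cite{May} and \cite[Theorem 6.7]{Pol}. The slicing argument is an analogue of the pull-through estimates of quantum field theory (see, for example, \cite{Fro}), and our partitions of unity are versions of IMS localization \cite[Section 3.1]{CFKS}.

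\section*{Methods}

\section{Variational formulation}

Write $\ell=\log k$, so that $M_k=\ell+O(1)$ by \eqref{eq:pol}. We view symmetric functions as functions of an unordered configuration $\omega=\{t_1,\dots,t_j\}\subset(0,\infty)$, with measure $d\omega=dt_1\cdots dt_j/j!$. Let $T(\omega)=\sum_{t\in\omega}t$, and let $\omega\pm t$ denote insertion or removal of a point. Then
\begin{equation}\label{eq:mecke}
\iint h(t,\omega+t)\,dt\,d\omega=\int\sum_{t\in\omega}h(t,\omega)\,d\omega .
\end{equation}
For an interval $I$ define the mutually adjoint operators
\[
B_IF(\omega)=\int_IF(\omega+t)\,dt,\qquad B_I^*G(\omega)=\sum_{t\in\omega\cap I}G(\omega-t).
\]
We write $B$, $B_{\le y}$, $B_{>y}$ for $I=(0,\infty)$, $(0,y]$, $(y,\infty)$. The unitary dilation by a factor $\tau$ multiplies $B$ by $\sqrt\tau$. Thus
\[
\sup\|BF\|^2/\|F\|^2=\tau M_k
\]
over functions of $k$ points supported on $\{T\le\tau\}$, and it suffices to consider $F\ge0$. For any $\rho>0$ on $I$, Cauchy--Schwarz and \eqref{eq:mecke} give
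\begin{equation}\label{eq:cs}
\|B_IF\|^2\le\int_I\frac{dt}{\rho(t)}\cdot\int F(\omega)^2\sum_{t\in\omega\cap I}\rho(t)\,d\omega .
\end{equation}

\begin{lemma}[Localization]\label{lem:loc}
Let $S(\omega)=\sum_{t\in\omega}\nu(t)$ with $0\le\nu\le y$, and let $F\ge0$. For any $h>0$ there is a partition of $\mathbb R$ into intervals $J$ of length $h$ such that
$\sum_J\|B(\one_{S\in J}F)\|^2\ge(1-y/h)\|BF\|^2$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:kernel}
\|BF\|^2=\iiint F(\omega+t)F(\omega+t')\,dt\,dt'\,d\omega .
\end{equation}
A uniformly translated partition separates $S(\omega+t)$ from $S(\omega+t')$ with probability at most $y/h$. Average over translations.
\end{proof}

\section{Asymptotics of the Maynard--Tao constant}

\subsection{The one-step inequality}

\begin{theorem}[Monotonicity of the deficit]\label{thm:step}
For $k\ge2$ we have $M_k-M_{k-1}\le1/k$. Consequently $\log k-M_k$ increases strictly to a limit $\lambda\in[0,0.273572]$.
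\end{theorem}

\begin{proof}
In this proof we use ordinary Lebesgue measure. The number $M=M_k$ is the norm of the positive operator $\mathcal AF=\sum_i\int F\,dt_i$ on symmetric functions in $L^2(\mathcal R_k)$. Put $M'=M_{k-1}$ and $d=M-M'$; we may assume $d>0$. Given $\eta>0$, choose a symmetric unit vector $F$ for which $Z=(M-\mathcal A)F$ has norm at most $\eta$. The function $G=\int F\,dt_1$ satisfies $\|G\|^2\le M/k$.

Let $F_t,Z_t$ be the restrictions to the slice $t_1=t$, which is $(1-t)\mathcal R_{k-1}$. On this slice $(M-\mathcal A')F_t=G+Z_t$, where $\mathcal A'$ collects the terms $i\ge2$ and has norm $(1-t)M'$. Therefore
\[
\|F_t\|\le\frac{\|G\|+\|Z_t\|}{d+tM'} .
\]
Since $\int_0^1(d+tM')^{-2}dt=1/(dM)$, taking the $L^2$ norm in $t$ gives $1\le(kd)^{-1/2}+\eta/d$. Letting $\eta\to0$ proves $d\le1/k$. The remaining claims follow from $1/k<\log k-\log(k-1)$, \eqref{eq:pol} and \eqref{eq:lew}.
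\end{proof}

\subsection{Transfer between dimensions}

A \emph{profile} is a triple $(y,r,\phi)$, where $\phi\ge0$ is a unit vector on the space of configurations of all sizes, supported where $T\le r$ and every point exceeds $y$. Its \emph{value} is the function
\[
V(L)=\frac{\|(L+\log y+B)\phi\|^2}{L+\log y-1+r}.
\]

\begin{lemma}[Extraction]\label{lem:extract}
For each large $k$ there is a profile with $y\asymp\ell^{-9}$, $r\ll\log\ell$, $\|B\phi\|\ll\log\ell$ and $M_k\le V(\ell)+O(\ell^{-4})$.
\end{lemma}

\begin{proof}
Put $y_0=\ell^{-10}$ and $h=\ell^{-5}$. Call a point small if it is at most $y_0$, and let $S$ be the sum of the small points. By Lemma~\ref{lem:loc} there are $\sigma\in[0,1]$ and a unit vector $F\ge0$, supported on $\{T\le1,\ \sigma\le S\le\sigma+h\}$, with $\|BF\|^2\ge M_k-O(\ell^{-4})$.

Split a configuration into its large points $\omega$ and its small points $\omega'$. The measure factors as $d\omega\,d\omega'$. Define
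$\phi_0(\omega)=(\int F(\omega+\omega')^2d\omega')^{1/2}$, a unit vector supported on $\{T\le z\}$, where $z=1-\sigma$. Fix $\omega$ and take the norm of $BF$ in $\omega'$. Minkowski's inequality bounds the contribution of $B_{>y_0}$ by $B\phi_0(\omega)$. For any $c>0$, \eqref{eq:cs} with $\rho=c+t$ bounds that of $B_{\le y_0}$ by $\beta\phi_0(\omega)$, where
\[
\beta^2=(ck+\sigma+h)\log(1+y_0/c).
\]
Hence $\|BF\|\le\|(\beta+B)\phi_0\|$. Also $\|B\phi_0\|^2\le10z\log\ell$, by \eqref{eq:cs} with $\rho=t$ on $(y_0,1]$.

First take $c=1/(k\ell)$. This gives
\[
\sqrt{\ell-O(1)}\le\sqrt{\ell-z\ell+2}+\sqrt{10z\log\ell},
\]
so $z\ell/2\le O(1)+\sqrt{10z\ell\log\ell}$, and $z\ell\ll\log\ell$. In particular $\sigma\to1$. By continuity, some $\tau\in[\ell/2,2\ell]$ satisfies $\tau\sigma=\ell+\log(\tau y_0)-1$.

Let $\phi$ be the dilation of $\phi_0$ by $\tau$, and put $y=\tau y_0$, $r=\tau z$. The size conditions hold, and $\tau=\ell+\log y-1+r$. Now take $c=1/(k\tau)$. Then
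\[
\tau\beta^2=(1+\tau\sigma+\tau h)\log(1+ky),\qquad\text{so}\qquad \sqrt\tau\,\beta=\ell+\log y+O(\ell^{-4}).
\]
The inequality $\tau\|BF\|^2\le\|(\sqrt\tau\beta+B)\phi\|^2$ finishes the proof.
\end{proof}

\begin{lemma}[Reconstruction]\label{lem:rebuild}
For the profile of Lemma~\ref{lem:extract} and every integer $n\in[k^{1/4},k^4]$, we have $M_n\ge V(\log n)-O(\ell^{-2})$.
\end{lemma}

\begin{proof}
Put $L=\log n$. Let $g$ be the positive multiple of $(t+1/n)^{-1}$ on $(0,y]$ with $\int g^2=1$. Direct integration gives
\[
\sqrt n\int g\ge L+\log y,\qquad n\int tg^2=L+\log y-1+O(n^{-1/2}),\qquad n\int t^2g^2\le2y .
\]
Put $\sigma=L+\log y-1+2y^{1/3}$. By Chebyshev's inequality, a sum of at most $n$ independent variables with density $g^2$ exceeds $\sigma-y$ with probability $O(y^{1/3})=O(\ell^{-3})$.

Split an $n$-point configuration into the points $\omega$ above $y$ and the remaining points $\omega'$, and set
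\[
F(\omega+\omega')=\phi(\omega)\,\sqrt{|\omega'|!}\,\prod_{t\in\omega'}g(t)\;\one_{T(\omega')\le\sigma}.
\]
Then $\|F\|\le1$, and $F$ is supported on $\{T\le\sigma+r\}$. At an $(n-1)$-point configuration with $|\omega'|=m$ and $T(\omega')\le\sigma-y$,
\[
BF(\omega+\omega')=\Bigl(B\phi(\omega)+\sqrt{m+1}\,\phi(\omega)\int g\Bigr)\sqrt{m!}\prod_{t\in\omega'}g(t).
\]
On the support of $\phi$ we have $m+1\ge n-r/y$. All terms are non-negative, so
\[
(\sigma+r)M_n\ge\bigl(1-O(\ell^{-3})\bigr)\bigl\|\bigl(L+\log y-O(n^{-1/2})+B\bigr)\phi\bigr\|^2 .
\]
Since $V(L)\ll\ell$, the claim follows.
\end{proof}

For the profile attached to $k$, define
\[
a=r+\log y-1,\qquad b=\langle\phi,B\phi\rangle+\log y,\qquad q=\|B\phi-\langle\phi,B\phi\rangle\phi\|^2,
\]
and put $\lambda_k=a-2b$ and $\kappa_k=(a-b)^2+q$. Then $a,b\ll\log\ell$ and $\kappa_k\ll\log^2\ell$. For $L\asymp\ell$,
\begin{equation}\label{eq:V}
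V(L)=\frac{(L+b)^2+q}{L+a}=L-\lambda_k+\frac{\kappa_k}{L+a}
=L-\lambda_k+\frac{\kappa_k}L+O\Bigl(\frac{\log^3\ell}{\ell^2}\Bigr).
\end{equation}
The two lemmas with $n=k$ show that $\lambda_k\to\lambda$.

\begin{lemma}[Positive variance]\label{lem:pos}
We have $\liminf_{k\to\infty}\kappa_k>0$.
\end{lemma}

\begin{proof}
Let $x=r-T(\omega)$, and let $\mathbb E$ denote expectation under $\phi^2d\omega$. For $\theta\ge0$,
\[
2e^{-\theta x}\phi(\omega)\phi(\omega+t)\le te^{-\theta(x-t)}\phi(\omega+t)^2+t^{-1}e^{-\theta(x+t)}\phi(\omega)^2 .
\]
The left side vanishes unless $y<t\le x$. Integrating over this range and using \eqref{eq:mecke}, we obtain
\begin{equation}\label{eq:tilt}
2\langle e^{-\theta x}\phi,B\phi\rangle\le
\mathbb E\Bigl[e^{-\theta x}\Bigl(r-x+\int_y^{\max(x,y)}e^{-\theta t}\frac{dt}t\Bigr)\Bigr].
\end{equation}
For $\theta=0$ this gives $\mathbb E[x-\log(1+x)]\le\lambda_k+1$. Hence $\mathbb Ex\ll1$.

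Now fix $\theta=e^{\lambda+5}$. For large $k$ the inner integral is at most $1-\log(\theta y)$, so \eqref{eq:tilt} gives
\[
2\bigl\langle e^{-\theta x}\phi,\,B\phi-\langle\phi,B\phi\rangle\phi\bigr\rangle
\le(\lambda_k+2-\log\theta)\,\mathbb Ee^{-\theta x}\le-2\,\mathbb Ee^{-\theta x}.
\]
By Cauchy--Schwarz and Jensen's inequality, $\sqrt{\kappa_k}\ge\sqrt q\ge e^{-\theta\mathbb Ex}\gg1$.
\end{proof}

\subsection{Main asymptotic theorem}

\begin{theorem}[Two-term expansion]\label{thm:main}
There is a constant $0<\kappa<\infty$ such that
\[
M_k=\log k-\lambda+\frac{\kappa+o(1)}{\log k}.
\]
In the lower bound, $o(1)$ may be replaced by $O((\log\log k)^3/\log k)$.
\end{theorem}

\begin{proof}
Put $f(k)=M_k-\log k+\lambda$ and $e_k=(\log\log k)^3/\log k$. Lemmas~\ref{lem:extract} and~\ref{lem:rebuild} and \eqref{eq:V} give
\[
f(n)\ge f(k)+\kappa_k\Bigl(\frac1{\log n}-\frac1{\log k}\Bigr)-O\Bigl(\frac{e_k}{\log k}\Bigr)
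\qquad(k^{1/4}\le n\le k^4).
\]
If $k^2\le n\le k^4$, this also applies with $k$ and $n$ exchanged. Thus
\begin{equation}\label{eq:slope}
\kappa_n-O(e_k)\le\frac{f(k)-f(n)}{1/\log k-1/\log n}\le\kappa_k+O(e_k).
\end{equation}
Any $n\ge k^2$ is reached from $k$ by repeated squaring followed by one step of this type. The errors along the way sum to $O(e_k)$. So $\kappa_n\le\kappa_k+O(e_k)$ for all $n\ge k^2$. It follows that $\kappa_n$ is bounded and $\limsup\kappa_n\le\liminf\kappa_k$. Hence $\kappa_k$ tends to a finite limit $\kappa$, and $\kappa_k\ge\kappa-O(e_k)$. Lemma~\ref{lem:pos} gives $\kappa>0$.

With $n=k^2$, \eqref{eq:slope} now yields
\[
\frac{\kappa-O(e_k)}{2\log k}\le f(k)-f(k^2)\le\frac{\kappa+o(1)}{2\log k}.
\]
Sum over $k,k^2,k^4,\dots$ and use $f\to0$.
\end{proof}

\section{Asymptotics of the enlarged-support constant}

Put $M=M_k$, $\delta=2\eps/(1-\eps)$ and $P=\one_{T\le1}$, and let $\Lambda$ be the layer $\{1<T\le1+\delta\}$. By dilation,
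\[
M_{k,\eps}=(1-\eps)N,\qquad N=\sup\|PBF\|^2/\|F\|^2,
\]
where $F$ is a function of $k$ points supported on $\{T\le1+\delta\}$. Clearly $M\le N\le(1+\delta)M$.

\subsection{Elementary bounds}

\begin{lemma}[Crossing a face]\label{lem:cross}
For $0<\tau<\tau'$, the operator $W=\one_{\tau<T\le\tau'}B^*\one_{T\le\tau}$ satisfies $\|W\|^2\le\tau'$. Consequently $N\le M+1+\delta$.
\end{lemma}

\begin{proof}
Cauchy--Schwarz gives $|WG|^2\le(W1)\,W(G^2)$, so $\|WG\|^2\le\int G^2\,W^*W1$. At a configuration with $T=\tau+z$, where $0<z\le\tau'-\tau$, the function $W1$ counts the points of size at least $z$. Hence, for $T(\omega)\le\tau$,
\[
W^*W1(\omega)=\int_0^{\tau'-\tau}\bigl(1+\#\{t\in\omega:t\ge z\}\bigr)dz\le\tau'-\tau+T(\omega)\le\tau' .
\]
For the last claim, write $N=\|\one_{T\le1+\delta}B^*P\|^2\le\|PB^*P\|^2+\|\one_\Lambda B^*P\|^2$.
\end{proof}

Call a function \emph{decreasing} if it is non-negative and non-increasing in each coordinate.

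\begin{lemma}[Decreasing near-maximizers]\label{lem:dec}
The supremum $\tau M$ on $\{T\le\tau\}$ is approached by decreasing functions. Consequently $N\ge(1+\delta)M-k^2\delta^2$.
\end{lemma}

\begin{proof}
The operator $\mathcal A=\one_{T\le\tau}B^*B$ preserves decreasing functions. Let $F_0=\one_{T\le\tau}$. Every bounded $F$ on the simplex satisfies $|\mathcal A^jF|\le\|F\|_\infty\mathcal A^jF_0$. Bounded functions are dense, so $\|\mathcal A\|$ lies in the support of the spectral measure of $F_0$. The Rayleigh quotients of $\mathcal A^jF_0$ therefore tend to $\|\mathcal A\|$.

Let $F$ be a decreasing unit vector on $\{T\le1+\delta\}$. Comparing $F(\omega)$ with $F((1+\delta)\omega)$ gives $\|PF\|^2\ge(1+\delta)^{-k}\ge1-k\delta$. By \eqref{eq:cs} with $\rho=1$ on $(0,\delta]$, we get $\|\one_\Lambda BF\|^2\le k\delta\|\one_\Lambda F\|^2\le k^2\delta^2$.
\end{proof}

\subsection{Boundary-layer estimates}

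In this subsection and the next, assume $k^{-3}\le\delta\le3\ell^{-1/2}$ and fix $\eta\in(0,1/10)$. Implied constants and $o(1)$ terms may depend on $\eta$, but are uniform in all other parameters and functions.

Let $\cH$ be the space of $k$-point functions supported on $\{T\le2\}$, and let $\cH_0=P\cH$. On $\cH$ define
\[
\cL=M^{-1}\one_{T\le2}B^*B,\qquad Q_y=M^{-1}\one_{T\le2}B_{\le y}^*B_{\le y}.
\]
Both have spectrum in $[0,2]$. For $w\in\cH_0$ put
\[
Hw=w-P\cL w,\qquad E(w)=\langle w,Hw\rangle,\qquad\Gamma w=\one_\Lambda\cL w .
\]
Then $0\le H\le1$, so $\|Hw\|^2\le E(w)$. Lemma~\ref{lem:cross} gives $\|\Gamma\|^2\le2/M$. If $F=w+\phi$ with $\phi$ supported on $\Lambda$, then
\begin{align}
M^{-1}\|BF\|^2-\|F\|^2&=-E(w)+2\langle\Gamma w,\phi\rangle-\|\phi\|^2+\langle\phi,\cL\phi\rangle,\label{eq:full}\\
M^{-1}\|PBF\|^2-\|F\|^2&=-E(w)+2\langle\Gamma w,\phi\rangle-\|\phi\|^2+M^{-1}\|PB\phi\|^2.\label{eq:enl}
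\end{align}
The last term in \eqref{eq:enl} is at most $2\|\phi\|^2/M$, again by Lemma~\ref{lem:cross}. The supremum of \eqref{eq:full} over unit vectors is exactly $\delta$. We will find the supremum of \eqref{eq:enl} by comparison with it.

For $0<y\le1$ let
\[
s(y)=\frac{\max\{0,\log(ky)\}}\ell,\qquad S_y(\omega)=\sum_{t\in\omega}\min(t,y).
\]
Apply \eqref{eq:cs} with $\rho=t+1/(k\ell)$ on $(0,y]$, and with $\rho=t-y+\max(y,1/k)/\ell$ on $(y,2]$. At most $\min(k,2/y)$ points exceed $y$, so for $F\in\cH$ we obtain
\begin{align}
M^{-1}\|B_{\le y}F\|^2&\le s(y)\langle F,S_yF\rangle+o(1)\|F\|^2,\label{eq:soft}\\
M^{-1}\|B_{>y}F\|^2&\le(1-s(y))\langle F,(T-S_y)F\rangle+o(1)\|F\|^2.\label{eq:hard}
\end{align}

\begin{lemma}[Share of the small points]\label{lem:share}
Let $y\le k^{-\eta/2}$ and $\sigma=s(y)$. For $F$ supported on $\{T\le1+\delta\}$ and $w\in\cH_0$,
\begin{align}
M^{-1}\|BF\|^2&\le(1+o(1))\|F\|^2-\|(S_y-\sigma)F\|^2,\label{eq:share}\\
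\|(Q_y-\sigma^2)w\|^2&\le6E(w)+o(1)\|w\|^2.\label{eq:gap}
\end{align}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:loc} to $|F|$ and $S_y$, with $h=1/\ell$. On each piece, $S_y=z+o(1)$ for some $z\in[0,1]$. By \eqref{eq:soft} and \eqref{eq:hard}, the Rayleigh quotient of that piece for $\cL$ is at most
\[
\bigl(\sqrt{\sigma z}+\sqrt{(1-\sigma)(1-z)}\bigr)^2+o(1)\le1-(z-\sigma)^2+o(1).
\]
Summing proves \eqref{eq:share}.

Put $X=\sigma S_y-Q_y$. By \eqref{eq:soft}, $-o(1)\le X\le2$, so $\|Xw\|^2\le2\langle w,Xw\rangle+o(1)\|w\|^2$. We claim that $\langle w,Xw\rangle\le E(w)+o(1)\|w\|^2$. This is trivial if $\sigma=0$. Otherwise it follows from \eqref{eq:hard} and
\[
\|Bw\|^2\le\|B_{\le y}w\|^2/\sigma+\|B_{>y}w\|^2/(1-\sigma),
\]
since $1-\sigma\ge\eta/2$. Now write $Q_y-\sigma^2=X+\sigma(S_y-\sigma)$ and use \eqref{eq:share}.
\end{proof}

\begin{lemma}[Mass near the boundary]\label{lem:hardy}
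Let $w\in\cH_0$ and $k^{-5}\le y\le1/2$, and let $J\subset(1,2]$ be an interval of length at most $y$. Then
\[
\|\one_{T>1-y}w\|^2+\ell\,\|\one_{T\in J}\cL w\|^2\ll\|Hw\|^2+yk^\eta\|w\|^2 .
\]
\end{lemma}

\begin{proof}
Put $x=1-T$ and $\mu(z)=\|\one_{x<z}w\|^2$, and let
\[
U(y)=\int\min(1,y/x)\,w^2=y\int_y^\infty\mu(z)\frac{dz}{z^2}\ge\mu(y).
\]
We first show that, for $\tau\in[1-y,1]$ and any interval $J'\subset(\tau,2]$ of length at most $y$,
\begin{equation}\label{eq:trace}
\|\one_{T\in J'}\cL\one_{T\le\tau}w\|^2\ll U(y)/\ell .
\end{equation}
Let $G=B\one_{T\le\tau}w$. Inserting a point decreases $x$, so $\|\one_{x<z}G\|^2\le M\mu(z)$ for all $z$. Hence $\int\min(1,y/x)G^2\le MU(y)$. Split $G=G_1+G_2$, with $G_1=\one_{x\le2y}G$. Lemma~\ref{lem:cross} gives $\|\one_{T\in J'}B^*G_1\|^2\le2\|G_1\|^2$. For $G_2$ we use
\[
|B^*G_2(\omega)|^2\le T(\omega)\sum_{t\in\omega}G_2(\omega-t)^2/t .
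\]
A point $t$ carrying a configuration with $x>2y$ into $\{T\in J'\}$ satisfies $t\ge x/2$. So \eqref{eq:mecke} gives $\|\one_{T\in J'}B^*G_2\|^2\le4\int(y/x)G_2^2$. This proves \eqref{eq:trace}.

It remains to show that $U(y)\ll\|Hw\|^2+yk^\eta\|w\|^2$. This is trivial for $y\ge y_0:=k^{-\eta}$. For $y\le y_0$, let $w_1=\one_{x<y}w$. The function $B_{>y}w_1$ is supported on $\{T\le1-y\}$, so its norm is at most $\|w_1\|$ by Lemma~\ref{lem:cross}. With \eqref{eq:soft}, this gives $E(w_1)\ge\frac\eta2\|w_1\|^2$. On the other hand,
\[
E(w_1)=\langle w_1,Hw\rangle+\langle w_1,\cL\one_{T\le1-y}w\rangle .
\]
By \eqref{eq:trace}, we conclude that $\mu(y)\le C\|Hw\|^2+\alpha U(y)$, where $C=C(\eta)$ and $\alpha=C/\ell$. Since $yU'=U-\mu$,
\[
(y^{\alpha-1}U)'\ge-C\|Hw\|^2y^{\alpha-2}.
\]
Integration from $y$ to $y_0$ gives $U(y)\le(y/y_0)^{1-\alpha}\|w\|^2+2C\|Hw\|^2$. Finally, $(y_0/y)^\alpha\le e^{5C}$.
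\end{proof}

The error in \eqref{eq:gap} may be far larger than the mass of $\Gamma w$. The next lemma shows that $Q_y$ is nevertheless essentially at least $\sigma^2$ on the layer.

\begin{lemma}[Small points in the layer]\label{lem:layer}
Let $y=\delta k^{-2\eta}$, $\sigma=s(y)$ and $Q=Q_y$. For $w\in\cH_0$,
\[
\langle\Gamma w,Q\Gamma w\rangle\ge(\sigma^2-3\eta)\|\Gamma w\|^2-o\bigl(E(w)+\delta\|w\|^2\bigr).
\]
\end{lemma}

\begin{proof}
Let $n=\lfloor\ell^2\rfloor$, and define a polynomial of degree at most $n$ by
\[
p(z)=\mathbb P\bigl(\operatorname{Bin}(n,z/2)\le n(\sigma^2/2-\eta)\bigr),\qquad0\le z\le2 .
\]
Then $0\le p\le1$ and $|p'|\le n$. By Hoeffding's inequality, $p(z)\le k^{-10}$ for $z\ge\sigma^2-\eta$, and $p(z)\ge1/2$ for $z\le\sigma^2-3\eta$. In particular $z\ge\sigma^2-3\eta-4p(z)^2$. With $K=p(Q)$, it therefore suffices to prove
\begin{equation}\label{eq:goal}
\|K\Gamma w\|^2=o\bigl(E(w)+\delta\|w\|^2\bigr).
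\end{equation}
Put $\cE=\|Hw\|+\delta^{1/2}k^{-\eta/4}\|w\|$. Below, $O(\cE)$ also denotes a vector of that norm.

\emph{Commutation with the cutoffs.} The operator $K$ has norm at most $1$ and changes $T$ by at most $ny=o(\delta)$. Apply Lemma~\ref{lem:hardy} at scale $ny$, and recall that $P\cL w=w-Hw$. We find that $w$ and $\cL w$ have norm $O(\cE)$ on the set where $T$ is within $ny$ of $1$ or $1+\delta$. Hence
\begin{equation}\label{eq:c1}
[K,P]w,\quad[K,P]\cL w,\quad[K,\one_\Lambda]\cL w\quad\text{are all }O(\cE).
\end{equation}

\emph{Commutation with $\cL$.} The definitions give $[B,B_{\le y}^*]=[B_{\le y},B^*]=y$. So, when both input and output are restricted to $\{T\le2-y\}$,
\[
[\cL,Q]=yM^{-2}(B^*B_{\le y}-B_{\le y}^*B),
\]
and this has norm $O(y)$. Expand in Chebyshev polynomials:
\[
\frac{p(z)-p(z')}{z-z'}=\sum_{i,j<n}c_{ij}\mathsf T_i(z-1)\mathsf T_j(z'-1),\qquad|c_{ij}|\le4n .
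\]
Then $[\cL,K]=\sum c_{ij}\mathsf T_i(Q-1)[\cL,Q]\mathsf T_j(Q-1)$. Each outer factor has norm at most $1$ and changes $T$ by at most $ny$. Thus
\begin{equation}\label{eq:c2}
\|\one_{T\le3/2}[\cL,K]w\|\ll n^3y\|w\|\ll\cE .
\end{equation}

\emph{The vector $Kw$ is small.} Let $v=PKw$. By \eqref{eq:c1} and \eqref{eq:c2}, $v=Kw+O(\cE)$ and $Hv=KHw+O(\cE)=O(\cE)$. The choice of $p$ gives $\eta\|Kw\|\le\|(Q-\sigma^2)Kw\|+k^{-10}\|w\|$. Applying \eqref{eq:gap} to $v$, we obtain
\[
\|v\|^2\ll\|v\|\,\cE+\cE^2+o(1)\|v\|^2 .
\]
So $Kw=O(\cE)$. Using \eqref{eq:c1} and \eqref{eq:c2} once more,
\begin{equation}\label{eq:c3}
K\Gamma w=\one_\Lambda\cL Kw+O(\cE)=O(\cE).
\end{equation}

Finally, write $w=w'+w''$, where $w'$ is the spectral component with $H\le\ell^{-1/2}$. Then $\|Hw'\|^2\le\ell^{-1/2}E(w)$ and $\|\Gamma w''\|^2\le2\|w''\|^2/M\ll\ell^{-1/2}E(w)$. Applying \eqref{eq:c3} to $w'$ proves \eqref{eq:goal}.
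\end{proof}

\subsection{Matching bounds}

In this subsection $s=s(\delta)$, and $k$ is large in terms of $\eta$.

\begin{lemma}[Upper bound]\label{lem:up}
We have $N/M\le1+(1-s^2+9\eta)\delta$.
\end{lemma}

\begin{proof}
With $y,\sigma$ as in Lemma~\ref{lem:layer}, put $m=1-\sigma^2+4\eta\le1-s^2+8\eta$. If $m\ge1-\eta$, the claim follows from $N\le(1+\delta)M$. Assume $m<1-\eta$.

For $w\ge0$ in $\cH_0$, take $\phi=\Gamma w/m\ge0$ in \eqref{eq:full}. The left side is at most $\delta\|F\|^2$, and $\langle\phi,\cL\phi\rangle\ge\langle\phi,Q_y\phi\rangle$ because $\phi\ge0$. Since $\delta\le\eta$, Lemma~\ref{lem:layer} gives
\[
\|\Gamma w\|^2\le(m+o(1))\bigl(E(w)+\delta\|w\|^2\bigr).
\]
For any unit vector $F=w+\phi\ge0$, completing the square now bounds \eqref{eq:enl} by
\[
-E(w)+(1+o(1))\|\Gamma w\|^2\le(m+o(1))\delta .\qedhere
\]
\end{proof}

\begin{lemma}[Lower bound]\label{lem:low}
We have $N/M\ge1+(1-s^2-3\eta)\delta$.
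\end{lemma}

\begin{proof}
If $\delta>k^{-\eta}$, then $1-s^2\le2\eta$, and $N\ge M$ suffices. Assume $\delta\le k^{-\eta}$. Put $y=\delta^{2/3}$, $u=1-s(y)\ge2\eta/3$ and $\zeta=\eta^2$.

\emph{A near-maximizer on the larger simplex.} On $\{T\le1+\delta\}$ let $D(F)=(1+\delta)\|F\|^2-M^{-1}\|BF\|^2\ge0$. By Lemma~\ref{lem:dec}, choose a decreasing unit vector $\Psi_0$ with $D(\Psi_0)\le\delta^2$. Set
\[
R=\max\{S_y-s(y),\,S_\delta-s\}.
\]
Let $\vartheta$ be $0$ for $R\le\zeta/2$, be $\pi/2$ for $R\ge\zeta$, and be linear in $R$ in between. Replacing one point changes $\vartheta$ by $O(y)$. Hence \eqref{eq:kernel} and the addition formula for the cosine give
\[
D(\Psi_0\cos\vartheta)+D(\Psi_0\sin\vartheta)\ll y^2=\delta^{4/3}.
\]
Averaging \eqref{eq:share} at the scales $y$ and $\delta$ shows that $D(\Psi_0\sin\vartheta)\gg\|\Psi_0\sin\vartheta\|^2$. Normalizing $\Psi_0\cos\vartheta$ therefore produces a decreasing unit vector $\Psi$, supported on $\{R\le\zeta\}$, with $D(\Psi)=o(\delta)$. By \eqref{eq:share}, $\|(S_y-s(y))\Psi\|=o(1)$. Then \eqref{eq:hard} gives
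\begin{equation}\label{eq:hardu}
\|B_{>y}\Psi\|\le(u+o(1))\sqrt M .
\end{equation}

\emph{Contraction into the unit simplex.} Let $\xi=\delta/(u-\zeta)$ and $\chi(t)=t+\xi\max(t-y,0)$. Apply $\chi$ to each point, and define the unit vector
\[
v(\omega)=\Psi(\chi\omega)\prod_{t\in\omega}\sqrt{\chi'(t)} .
\]
On its support,
\[
(1+\xi)T(\omega)=T(\chi\omega)+\xi S_y(\chi\omega)\le1+\delta+\xi(1-u+\zeta)=1+\xi ,
\]
so $v\in\cH_0$. A change of variables gives
\[
\|Bv\|=\|B_{\le y}\Psi+(1+\xi)^{-1/2}B_{>y}\Psi\|\ge\|B\Psi\|-\tfrac\xi2\|B_{>y}\Psi\| .
\]
By \eqref{eq:hardu},
\begin{equation}\label{eq:Ev}
E(v)\le\xi u-\delta+o(\delta)\le2\eta\delta .
\end{equation}
On the support of $v$ at most $1/y$ points exceed $y$. Since $\Psi$ is decreasing, $v\le e^{\xi/y}\Psi$. Thus $\langle v,\Psi\rangle\ge e^{-\xi/y}$ and $\|v-\Psi\|^2\ll\delta^{1/3}\le k^{-\eta/3}$.

\emph{Comparison of the two forms.} Write $\Psi=w+\phi$ with $w=P\Psi$, and put $m=1-s^2-2\zeta\ge\eta/2$. On the support of $\phi$ we have $S_\delta\le s+\zeta$. Also $\|B_{>\delta}\phi\|^2\le2\|\phi\|^2$ by Lemma~\ref{lem:cross}. So \eqref{eq:soft} gives $\langle\phi,\cL\phi\rangle\le(1-m)\|\phi\|^2$, and \eqref{eq:full} yields
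\[
\delta-o(\delta)\le-E(w)+\|\Gamma w\|^2/m .
\]
Apply Lemma~\ref{lem:hardy} to $w-v$ at scale $\delta$, with $\eta/3$ in place of $\eta$. Since $\|w-v\|^2\ll k^{-\eta/3}$ and $E(w-v)\le2E(w)+2E(v)$, we obtain $\|\Gamma(w-v)\|^2\ll(E(w)+\delta)/\ell$. Consequently
\[
\|\Gamma w\|^2\le(1+o(1))\|\Gamma v\|^2+o(E(w)+\delta).
\]
The last two displays give $\|\Gamma v\|^2\ge(m-o(1))\delta$.

Now take $F=v+\Gamma v$, for which $\|F\|^2=1+O(1/\ell)$. By \eqref{eq:Ev}, the form \eqref{eq:enl} is at least $\|\Gamma v\|^2-E(v)\ge(m-2\eta-o(1))\delta$. This proves the lemma.
\end{proof}

\subsection{The crossover theorem}

\begin{theorem}[Effect of enlargement]\label{thm:eps}
As $k\to\infty$, uniformly for $0<\eps<1$,
\[
M_{k,\eps}=M_k+\bigl(1-2s^2+o(1)\bigr)\eps\log k,\qquad s=\frac{\max\{0,\log(\eps k)\}}{\log k}.
\]
\end{theorem}

\begin{proof}
Since $M_{k,\eps}=(1-\eps)N$, $(1-\eps)\delta=2\eps$ and $M\sim\ell$, it suffices to show that
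\[
N/M=1+(1-s^2+o(1))\delta .
\]
For $\eps\le k^{-3}$ we have $s=0$, and this follows from Lemma~\ref{lem:dec} and $N\le(1+\delta)M$. For $\eps\ge\ell^{-1/2}$ we have $s=1-o(1)$, and it follows from Lemma~\ref{lem:cross} and $N\ge M$. In the remaining range $s(\delta)=s+o(1)$, and Lemmas~\ref{lem:up} and~\ref{lem:low} apply with arbitrarily small $\eta$.
\end{proof}

\begin{corollary}[Crossover and optimal gain]\label{cor:cross}
Let $k_-(\eps)$ be the least $k\ge2$ with $M_{k,\eps}\le M_k$. Let $k_+(\eps)$ be the least $K\ge2$ such that $M_{k,\eps}<M_k$ for all $k\ge K$. Both are finite for every $0<\eps<1$, and
\[
k_\pm(\eps)=\eps^{-(2+\sqrt2)+o(1)}\qquad(\eps\to0).
\]
Moreover, as $k\to\infty$,
\[
\sup_{0\le\eps<1}M_{k,\eps}=M_k+k^{-1+1/\sqrt2+o(1)}=\log k-\lambda+\frac{\kappa+o(1)}{\log k}.
\]
\end{corollary}

\begin{proof}
For fixed $\eps$ we have $s\to1$, which gives finiteness. Fix a small $\eta>0$. For $k\ge k_0(\eta)$, Theorem~\ref{thm:eps} shows that $M_{k,\eps}-M_k$ is positive when $s\le1/\sqrt2-\eta$ and negative when $s\ge1/\sqrt2+\eta$. For the finitely many $k<k_0(\eta)$, Lemma~\ref{lem:dec} shows that it is positive once $\eps$ is small. When $s>0$ we have $\eps=k^{s-1}$, and $(1-1/\sqrt2)^{-1}=2+\sqrt2$. This gives the exponent.

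A positive gain requires $\eps\le k^{-1+1/\sqrt2+\eta}$, and the gain never exceeds $\eps M_k$. The choice $\eps=k^{-1+1/\sqrt2-\eta}$ gains $\gg_\eta\eps\log k$. Letting $\eta\to0$ and applying Theorem~\ref{thm:main} completes the proof.
\end{proof}

\end{document}
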